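# A Sample-Size Barrier for Noise-Unconditioned Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient ascent on the exact noise-unconditioned empirical score can produce endpoints that are diverse and separated from the training set. Zhou, Zhang and Wright proved this for a designed grid. We ask how many independent samples the same effect requires. For standard Gaussian data of intrinsic dimension $m$, in large ambient dimension, we show that $\exp(c_0m^2)$ samples are too few. At every noise floor, the endpoint is with high probability either a copy of one training point or exponentially close to the population mean. This happens although $\exp(O(m\log m))$ samples suffice for the same trajectories to pass through a statistically fresh sample. Conversely, with $\exp(O(m^2\log m))$ samples, a suitable floor gives endpoints that cover the population and put vanishing posterior weight on each training point. In this sense the exponent two is optimal.

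## 1 Introduction and Background

A generator should return outputs that are new and that spread over the data distribution. Reverse diffusion with the exact empirical score fails the first requirement, since it returns the training set. Noise unconditioning replaces the family of scores by the gradient of one multi-scale log density (Zhou et al., 2026b). Zhou, Zhang and Wright (2026a), cited below as ZZW, study ascent on this landscape.

Their Corollary 3.2 shows that a positive noise floor can meet both requirements. For an interlaced grid in an affine space, there is a window of floors whose endpoints cover a box and keep a margin from the grid. They leave the extension to general manifolds open. We keep the flat geometry, which is the favorable case for their argument, and replace the grid by random data:

> *How many independent samples are needed before some noise floor gives diverse endpoints that are not copies?*

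**Why exponentially many might seem enough.** With $M$ samples in dimension $m$ and floor $\sigma$, the smoothed empirical density is accurate once $M\sigma^m$ is large. ZZW's source–sink identity places a draw from this density on each trajectory. Hence $m^{3m}$ samples let a trajectory pass through an essentially fresh sample (Remark 3.4). It is natural to hope that a nearby local maximum then holds it in place.

**What happens instead.** We prove that no floor achieves this at $M=\exp(c_0m^2)$. Each trajectory is either captured by a single training point or carried to the population mean. The difficult floors are those near the transition. There the posterior is initially spread over many centers, their fluctuations are heavy-tailed, and a trajectory may travel exponentially many bandwidths before its fate is decided. No intermediate phase appears even there.

**Relation to prior work.** Existing high-dimensional analyses of memorization work at $\log M\asymp m$. They include the capacity of dense associative memory (Lucibello and Mézard, 2024) and the memorization transition of diffusion (Biroli et al., 2024). The closest is Biroli and Mézard (2024), who derive Gaussian, stable and condensed regimes for a kernel density estimate at a fixed query, building on Ben Arous et al. (2005). We use the same heavy-tail structure, but follow a whole ascent path and reach $\log M\asymp m^2$.

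In one dimension, Geshkovski et al. (2024) locate sampling-induced modes between two edges: one sample per bandwidth, and unit signal-to-noise ratio for the gradient. In dimension $m$ these edges formally read $M\sigma^m\approx1$ and $M\sigma^{m+2}\approx1$. The two bandwidths differ by a factor $M^{2/(m(m+2))}$, which suggests a narrow window when $\log M\ll m^2$. Our result shows that the window is empty.

Attractors between training points have been studied as a route to generalization by Pham et al. (2025), and for the Epanechnikov kernel by Hoover et al. (2025) and Balasubramanian and Shi (2026). In our setting such attractors receive vanishing probability.

The paper makes three contributions.

- **A lower bound at every floor.** For $m^{3m}\le M\le e^{c_0m^2}$, the endpoint is with high probability a copy or collapsed (Theorem 3.1).
- **A nearly matching sample size.** For $M\ge m^{100m^2}$, some floor gives coverage with no dominant center (Theorem 3.2).
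- **A reduction to mean shift.** In large ambient dimension, the sampler draws from the kernel density estimate and then runs the Gaussian mean-shift flow (Proposition 2.1). Both theorems are proved for that flow.

## 2 The Sampler in Large Ambient Dimension

Let $\mu_1,\dots,\mu_M$ be independent with law $Q=\mathcal N(0,I_m)$, placed in $\mathcal A=\mathbb R^m\times\{0\}\subset\mathbb R^d$. Fix a deterministic floor $\sigma>0$ and scales $\sigma_i=\sigma e^{(i-1)h}$, $1\le i\le N$, with $\sigma_N=\sigma_{\max}$. The ZZW sampler is
$$
p_{MN}(x)\propto\sum_{j,i}\sigma_i^2\,\mathcal N(x;\mu_j,\sigma_i^2I_d),\qquad
\dot x=\nabla\log p_{MN}(x),\qquad x(0)\sim\mathcal N(0,\sigma_{\max}^2I_d).
$$
Its endpoint $x_\infty$ exists and lies in $\mathcal A$ (ZZW, Section 2.2). The responsibility of center $j$ is $\pi_j(x)\propto\sum_i\mathcal N(x;\mu_j,\sigma_i^2I_d)$, normalized to sum to one.

We let $d\to\infty$ with $m,M,\sigma$ fixed, along any schedules satisfying
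$$
\sigma_{\max}\to\infty,\qquad d\,h\log(\sigma_{\max}/\sigma)\to0. \tag{2.1}
$$
These conditions make ZZW's bounds on the grid and initialization errors vanish. Let $\widehat p_\sigma=M^{-1}\sum_j\mathcal N(\mu_j,\sigma^2I_m)$, and let $\mathsf T(y)$ be the endpoint of the gradient ascent flow of $\widehat p_\sigma$ from $y$.

**Proposition 2.1 (Reduction to one scale).** *Let $M\ge3$. For almost every training set, the sampler can be coupled with $Y\sim\widehat p_\sigma$ so that $x_\infty\to\mathsf T(Y)$ in probability as $d\to\infty$. The responsibilities $\pi_j(x_\infty)$ converge to those of $\widehat p_\sigma$ at $\mathsf T(Y)$.*

Appendix A gives the proof.

## 3 Copying, Collapse, and Sample Size

### 3.1 Every floor copies or collapses

Call $x$ a **copy** if, for some $j$,
$$
\pi_j(x)>1-e^{-m/5}\qquad\text{and}\qquad\|x-\mu_j\|<e^{-m/5}\min_{l\ne j}\|x-\mu_l\|.
$$
A copy fails two tests used by ZZW, each by an exponential margin: center non-dominance (their Appendix D.1) and the nearest-neighbor ratio (their Section 4.4). Call $x$ **collapsed** if $\|x\|<e^{-m/100}$. A sample from $Q$ has norm about $\sqrt m$.

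The mechanism is a race between centers. A center that influences the path lies at distance about $\sigma\sqrt m$. Moving toward it by $z\sigma/\sqrt m$ multiplies its weight by about $e^z$. Different centers lie in nearly orthogonal directions, so their pulls do not cancel. If $K_j(t)$ is the impulse that center $j$ would deliver along the population path, its log-amplification obeys
$$
1-e^{-z_j(t)}\approx K_j(t).
$$
The first center whose impulse reaches one captures the trajectory. If none does, the population drift carries the trajectory to the origin.

**Theorem 3.1 (Copy or collapse).** *There are a universal $c_0>0$ and a sequence $\epsilon_m\to0$ with the following property. Let $3\le M\le e^{c_0m^2}$ and $\sigma>0$, and suppose that $M\ge m^{3m}$ or $\sigma\le m^{-2}$. Under (2.1),*
$$
\liminf_{d\to\infty}\ \mathbb P[x_\infty\text{ is a copy or is collapsed}]\ge1-\epsilon_m .
$$

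The probability is over the training set and the initialization. Appendices B and C prove the theorem. Truncating $Q$ at radius $m$ changes the law of the training set by $o(1)$ in total variation, so the result also holds for a compactly supported population.

### 3.2 The exponent two cannot be raised

With more data, the floor can be so small that the population drift is negligible, while many centers still contribute at each point. Random fluctuations then stop the path near its start.

**Theorem 3.2 (Coverage without a dominant center).** *Let $M\ge m^{100m^2}$ and $\sigma=m^{50}M^{-1/m}$. Under (2.1), the sampler can be coupled with $Z\sim Q$, independent of the training set, so that*
$$
\liminf_{d\to\infty}\ \mathbb P\Big[\|x_\infty-Z\|<m^{-m},\ \max_j\pi_j(x_\infty)<m^{-m}\Big]\ge1-\epsilon_m ,
$$
*where $\epsilon_m\to0$ does not depend on $M$.*

Appendix D gives the proof. To combine the theorems, call a floor *generative* if there is a coupling with $Z\sim Q$, independent of the training set, such that
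$$
\liminf_{d\to\infty}\ \mathbb P\big[\|x_\infty-Z\|\le\tfrac12\sqrt m,\ \max_j\pi_j(x_\infty)\le\tfrac12\big]\ge\tfrac12 .
$$
Let $M_*(m)$ be the least integer such that every $M\ge M_*(m)$ has a generative floor.

**Corollary 3.3 (Sample complexity).** *For all large $m$,*
$$
c_0m^2\le\log M_*(m)\le100\,m^2\log m .
$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.1 at $M=\lfloor e^{c_0m^2}\rfloor$. A copy violates the responsibility condition. A collapsed point can be within $\sqrt m/2$ of $Z$ only if $\|Z\|\le\sqrt m/2+1$, which has probability $o(1)$. ∎

The lower bound is unchanged if the responsibility condition is replaced by a nearest-neighbor ratio test with any fixed threshold.

**Remark 3.4 (The cost of running to convergence).** Take $\sigma=m^{-2}$ and $M=m^{3m}$. By Lemma D.1, the law of $Y$ given the training set is within $o(1)$ of $Q$ in expected total variation. With probability tending to one, $Y$ is the projection onto $\mathcal A$ of a point of the trajectory. The barrier therefore comes from continuing the ascent to its endpoint.

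## 4 Conclusion

For independent Gaussian data, the logarithm of the sample size needed for diverse endpoints without a dominant center is quadratic in the intrinsic dimension, up to a factor $\log m$. Any extension of ZZW's non-memorization window that covers such data in all codimensions must assume at least $e^{c_0m^2}$ samples.

The results have the following limits.

- They concern the exact score, with $d\to\infty$ taken first.
- Our constant $c_0$ is very small, so the lower bound is asymptotic.
- Theorem 3.1 does not treat floors above $m^{-2}$ when $M<m^{3m}$.
- Theorem 3.2 proves center non-dominance, but not a distance margin comparable to the sample spacing.

## A Reduction to One Scale

*Proof of Proposition 2.1.* Rescale so that $\sigma=1$.

**A point on the trajectory.** We use Lemma B.4 and Proposition B.7 of ZZW, with the empirical measure as reference. They give a random point on the trajectory whose law is within total variation
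$$
dh\log\sigma_{\max}+\tfrac h2\sqrt{2d}+\frac{\max_j\|\mu_j\|}{\sqrt{2\pi}\,\sigma_{\max}}
$$
of $\widehat p_1\otimes\mathcal N(0,I_{d-m})$. This bound tends to zero by (2.1). We may therefore start the flow at $(Y,z_0)$, with $Y\sim\widehat p_1$ and $\|z_0\|^2\le d+d^{2/3}$.

**The lowest scales dominate.** After a positive time change, the flow is $\dot z=-z$ and $\dot x=\sum_j\pi_j(x,z)\mu_j-x$, where
$$
\pi_j\propto\sum_i\lambda_i\,e^{-\|x-\mu_j\|^2/2\sigma_i^2},\qquad
\lambda_i\propto\sigma_i^{-d}e^{-\|z\|^2/2\sigma_i^2},\qquad\sum_i\lambda_i=1 .
$$
The scale posterior concentrates, as in Kadkhodaie et al. (2026). To see this, fix $\eta>0$. For large $d$, the function $y\mapsto-dy-\|z\|^2e^{-2y}/2$ has slope at most $-c(\eta)d<0$ on $y\ge\eta$. Shifting indices down by $\lfloor\eta/h\rfloor$ shows that the scales with $\log\sigma_i\ge2\eta$ have total weight tending to zero, uniformly in $\|z\|\le\|z_0\|$. The responsibilities and the tangential field thus converge to their single-scale versions, uniformly in time and locally uniformly in $x$.

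**Stable endpoints.** Put $F(x)=\sum_je^{-\|v_j\|^2/2}$, where $v_j=\mu_j-x$. The derivative of $\nabla F$ in $\mu_j$ is a positive multiple of $I-v_jv_j^\top$. A unit vector annihilated by all these matrices would equal $\pm v_j$ for every $j$, which is impossible with three distinct centers. By the parametric Sard theorem, $F$ is Morse for almost every training set.

By the stable manifold theorem, $\mathsf T(Y)$ is then almost surely a nondegenerate maximum. The limiting field points strictly inward on every small sphere around it. For large $d$, Gronwall's inequality brings the sampler inside any such sphere, and uniform convergence keeps it there. ∎

The events in both theorems are defined by strict inequalities. By Proposition 2.1 and Fatou's lemma, it suffices to prove the theorems for $\mathsf T(Y)$.

## B Estimates at Fixed Locations

### B.1 Notation

From now on, lengths are measured in units of $\sigma$, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote universal positive constants, and $m$ is large. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly in the parameters. Fix
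$$
D=999,\quad\epsilon=\tfrac1{20000},\quad c_1=\tfrac{\epsilon^2}5,\quad c_0=\tfrac{c_1}{20},\qquad
A=\log\log m,\quad\rho_0=\tfrac{\log m}{\sqrt m}.
$$

Put $k(v)=e^{-|v|^2/2}$, $F(x)=\sum_jk(x-\mu_j)$ and $\kappa=\sigma^2/(1+\sigma^2)$. By symmetry, take $Y=\mu_1+G$ with $G$ standard Gaussian. Call $\mu_1$ the *anchor* and the other centers the *background*. The background is independent of $(Y,\mu_1)$ and has intensity $\Lambda=(M-1)\mathcal N(0,\sigma^{-2}I)$. Define
$$
n(x)=\int k(x-\mu)\,d\Lambda=(M-1)\kappa^{m/2}e^{-\kappa|x|^2/2},
$$
$$
W(x,\mu)=\frac{k(x-\mu)}{n(x)},\qquad f(x,\mu)=W(x,\mu)(\mu-x).
$$
Up to a time change, the ascent path solves $\dot x=\sum_jf(x,\mu_j)$. Direct calculation gives
$$
P_x:=W(x,\cdot)\Lambda=\mathcal N\big((1-\kappa)x,(1-\kappa)I\big),\quad
\int f\,d\Lambda=-\kappa x,\quad
\int W^2d\Lambda\le\frac{(2-\kappa)^{-m/2}}{n(x)}, \tag{B.1}
$$
$$
W(x+\delta,\mu)=W(x,\mu)\exp\big(\langle\mu-x+\kappa x,\delta\rangle-(1-\kappa)|\delta|^2/2\big). \tag{B.2}
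$$

Since $\kappa|Y|^2\sim\chi^2_m$, we condition on a value of $Y$ with $0.99m\le\kappa|Y|^2\le1.01m$. The anchor then has law $P_Y$. All base points $x$ below satisfy $\kappa|x|^2\le1.1m$. For these, (B.1), (B.2) and Gaussian concentration give
$$
\int_{|\mu-x|>3\sqrt m}\ \sup_{|\delta|\le1}|f(x+\delta,\mu)|\,d\Lambda\le e^{-m/4}. \tag{B.3}
$$

### B.2 Fluctuations and collapse

For $\rho\le1$, write $\|g\|_\rho=\sup_{|\delta|\le\rho}(|g(\delta)|+\|\nabla g(\delta)\|)$.

**Lemma B.1 (Uniform fluctuations).** *Let $x_s$ be deterministic base points, $\lambda$ a finite measure, and $\chi(s,\mu)$ an indicator supported on $|\mu-x_s|\le3\sqrt m$. Put*
$$
g_\mu(\delta)=\int\chi f(x_s+\delta,\mu)\,\lambda(ds),\qquad\omega_\mu=\int\chi W(x_s,\mu)\,\lambda(ds).
$$
*Then $\|g_\mu\|_\rho\le Cme^{5\rho\sqrt m}\omega_\mu$, and*
$$
\mathbb E\Big\|\sum_{j\ge2}g_{\mu_j}-\int g_\mu\,d\Lambda\Big\|_\rho^2\le Cm^2e^{10\rho\sqrt m}\int\omega_\mu^2\,d\Lambda .
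$$

*Proof.* Let $v=\mu-x_s+\kappa x_s$, so $|v|\le5\sqrt m$. Expand $e^{\langle v,\delta\rangle}$ in (B.2) as a power series. Apart from $1/l!$ and a common smooth factor, the coefficient tensors of order $l$ are $\int\chi Wv^{\otimes l}d\lambda$ and $\int\chi Wv^{\otimes l}\otimes(\mu-x_s)\,d\lambda$. Their Euclidean norms are at most $3\sqrt m(5\sqrt m)^l\omega_\mu$. Summing the series and its derivative gives the first bound. Variances of independent Euclidean vectors add, so Minkowski's inequality gives the second. ∎

**Lemma B.2 (Collapse).** *Let $|\log\sigma|\le m/100$. Fix $y$ such that $\int W(x,\cdot)^2d\Lambda\le e^{-m/17}$ on the segment $[0,y]$. Suppose $|f(\cdot,\mu_1)|\le e^{-m}$ within distance one of this segment. Then w.h.p. every path that comes within $1/4$ of $y$ has a collapsed endpoint.*

*Proof.* Let $E(x)=\sup_{|\delta|\le1}|\sum_jf(x+\delta,\mu_j)+\kappa(x+\delta)|$. Lemma B.1 and (B.3) give $\mathbb EE(x)\le e^{-m/40}$ on $[0,y]$. Since $1/\kappa\le2e^{m/50}$, w.h.p.
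$$
\int_0^{m/\kappa}E(e^{-\kappa t}y)\,dt\le\tfrac14,\qquad E(0)\le e^{-m/45}.
$$
The linear drift is contracting, so the path stays within $1/2$ of $e^{-\kappa t}y$ until time $m/\kappa$. It is then inside the unit ball. That ball is invariant because $E(0)<\kappa$, and its critical points satisfy $|x|\le E(0)/\kappa$. In the original units this is at most $(\sigma+\sigma^{-1})e^{-m/45}<e^{-m/100}$. ∎

### B.3 Shell estimates and capture

Assume now that $\sigma\le m^{-2}$, so that $\kappa|x|=O(m^{-3/2})$. Then $n$ varies by a factor $1+o(1)$ over distances up to $m$. By (B.1),
$$
\frac{dP_x}{d\mathcal N(x,I)}=1+O(1/m)\qquad\text{on }|\mu-x|\le3\sqrt m. \tag{B.4}
$$
Let $\varphi$ be the $\chi_m^2$ density, extended by zero to negative arguments. Define
$$
\eta(x)=\sup_{|\delta|\le3\rho_0}\Big|\sum_{j\ge2}f(x+\delta,\mu_j)\Big| .
$$

**Lemma B.3 (Shell estimates).** *Let $H\le m+4A\sqrt m$ and $0\le y\le m$. Put $\phi=\varphi(H)+e^{-c_1m}$, $w=e^{-H/2}/n(x)$ and $B=\{|\mu-x|^2\le H+y\}$. Then*
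$$
P_x(B)\le\big(m^{1/2+o(1)}+Ce^{\epsilon y}\big)\phi,\qquad
\int_{B^c\cap\{|\mu-x|\le3\sqrt m\}}W^2\,d\Lambda\le Cw\phi\,e^{-y/4}, \tag{B.5}
$$
$$
\mathbb E\eta(x)\le\min\Big\{m^{18},\ m^{18}\big(\phi+\sqrt{w\phi}\big)+\kappa(|x|+1)\Big\}. \tag{B.6}
$$
*The last bound remains valid if one background center is omitted.*

*Proof.* We have $(\log\varphi)'(s)=(m-2-s)/(2s)$, which is at most $\epsilon$ for $s\ge(1-\epsilon)m$. Below that point, $\varphi\le e^{-c_1m}$. Hence $\varphi(H+s)\le e^{\epsilon s}\phi$ for all $s\ge0$.

If $H\le m-2$, the same derivative formula gives $\varphi(H-s)\le\varphi(H)e^{-s^2/4m}$. If $H>m-2$, then $\varphi(H)\ge m^{-1/2}e^{-O(A^2)}$. In both cases $\int_0^H\varphi\le m^{1/2+o(1)}\varphi(H)$.

These two estimates and (B.4) give the first part of (B.5). They also give the second, because $W^2d\Lambda=W\,dP_x$ and $W=we^{-s/2}$ at squared distance $H+s$.

For (B.6), subtract the mean and split the centers at squared distances $H$ and $9m$. Use the first bound of Lemma B.1 on the inner part, its second bound on the middle part, and (B.3) on the outer part. Here $e^{15\rho_0\sqrt m}=m^{15}$. Using first moments throughout gives the alternative bound $m^{18}$. Omitting a center only reduces the intensity. ∎

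**Lemma B.4 (Capture).** *Condition on $\mu_j=\mu$, where $n(\mu)\le e^{-m/3}$. Let $\Delta$ be a fixed, possibly degenerate triangle with vertex $\mu$ and diameter at most $2\sqrt m$. Suppose (B.6) bounds $\mathbb E\eta$ by $\bar\eta$ on $\Delta$. If $j\ne1$, suppose also that within $2\rho_0$ of $\Delta$ the anchor's kernel has gradient at most $\bar\eta\,n(\mu)$ and value at most $e^{-m/3}$.*

*Outside an event of probability $O(m^{-2})$ that depends only on the remaining background, every path through a point $x$ with*
$$
\operatorname{dist}(x,\Delta)\le\rho_0,\qquad|x-\mu|^2\ge m/2,\qquad W(x,\mu)\ge4m^7\bar\eta
$$
*ends at a copy.*

*Proof.* **The other centers are small.** Let $F'=F-k(\cdot-\mu)$. The triangle has a $\rho_0$-net with at most $m^2$ points. Markov's inequality on this net gives $|\nabla F'|\le2m^4\bar\eta\,n(\mu)$ within $2\rho_0$ of $\Delta$, with failure probability $O(m^{-2})$. This bound is at most $\beta:=m^{-3}k(x-\mu)$.

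The supremum of the background part of $F'$ on $B(\mu,1/m)$ has mean at most $2n(\mu)$. So we may also assume that $F'\le e^{-m/4}$ on this ball.

**The path moves almost radially.** Use polar coordinates about $\mu$ for $\dot x=\nabla F$. For radii $1/m\le r\le|x-\mu|$, we have $re^{-r^2/2}\ge m^3\beta$. While the path is within $\rho_0$ of the segment $[x,\mu]$, it therefore has $\dot r\le-m^3\beta/2$ and angular speed at most $\beta/r$. Its total change of angle is $O(m^{-3}\log m)$. Hence it stays near the segment and enters $B(\mu,1/m)$, which is invariant.

A critical point in this ball has $r\le2\beta\le e^{-m/4}$. There $F'\le e^{-m/4}$, so $\pi_j\ge1-2e^{-m/4}$ and every other center is at distance at least $\sqrt{m/2}$. ∎

## C Proof of the Lower Bound

### C.1 Three easy ranges

**Very large floors.** Let $\sigma>e^{m/100}$, so that $M\ge m^{3m}$. In the original units, w.h.p. all centers have norm at most $m$. The endpoint is a convex combination of them with weights $(1+O(m^2/\sigma^2))/M$. It lies within $O(m^3/\sigma^2)$ of the sample mean, so it is collapsed w.h.p.

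**Moderate floors.** Let $m^{-2}<\sigma\le e^{m/100}$. Again $M\ge m^{3m}$, so $n(x)\ge m^{m/2}$ whenever $\kappa|x|^2\le2m$. By (B.1) and $|f|\le1/n$, Lemma B.2 applies with $y=Y$.

**Sparse data.** Let $\sigma\le m^{-2}$ and $n(Y)\le e^{-m/2-A\sqrt m}$. With high probability
$$
\big||Y-\mu_1|^2-m\big|\le A\sqrt m, \tag{C.1}
$$
and then $W(Y,\mu_1)\ge e^{\sqrt m}$. Apply Lemma B.4 to the anchor, with $\Delta=[Y,\mu_1]$ and $\bar\eta=m^{18}$.

For the rest of this appendix,
$$
\sigma\le m^{-2},\qquad n(Y)>e^{-m/2-A\sqrt m}. \tag{C.2}
$$
Since $n(Y)\le M\sigma^m$, this forces $\sigma\ge e^{-2c_0m}$. Consequently
$$
T_0:=\kappa^{-1}\log2\le2e^{c_1m/5}. \tag{C.3}
$$
This is the only use of the upper bound on $M$ in what follows.

### C.2 Impulses along the population path

The population path is $\bar x_t=e^{-\kappa t}Y=X_t\mathbf e$, where $\mathbf e=Y/|Y|$. On $[0,T_0]$ its speed lies in $[b/2,b]$, with $b=\kappa|Y|$.

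Write $\mu=u\mathbf e+r\theta$, where $\theta\perp\mathbf e$ is a unit vector. Under both $\Lambda$ and $P_Y$, the variables $u,r,\theta$ are independent and $\theta$ is uniform. Define the impulse and its tail intensity by
$$
K_t(\mu)=\max\{r^2,m/2\}\int_0^tW(\bar x_s,\mu)\,ds,\qquad N_t(a)=\Lambda\{K_t\ge a\}.
$$
For fixed $u$ and $t>0$, the derivative of $\log K_t$ in $r^2$ lies in $[-\frac12,-\frac12+\frac2m]$. Level sets are therefore null, and $N_t(a)$ is continuous in $t$. Set
$$
T=\min\big\{T_0,\ \inf\{t:N_t(2)\ge A\}\big\},\qquad p=1+2\epsilon,\qquad\gamma=1/\log m .
$$

**Lemma C.1 (At most one winner).** *For $0<a\le2$, we have $N_T(a)\le CAa^{-p}$. With high probability one of the following holds.*

- **(R0)** *$T=T_0$, and every background center has $K_T<1-\gamma$. In this case put $t_*=T$.*
- **(R1)** *At some time $t_*\le T$, one background center $\mu_*$ has $K_{t_*}\ge1+\gamma$, and all others have $K_{t_*}<1-\gamma$.*

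*Proof.* **Tail comparison.** Call $\mu$ *deep* if $r^2\le(1-\epsilon)m$. By (B.1), a chi-squared tail bound and (C.3),
$$
\int_{\rm deep}K_{T_0}\,d\Lambda\le mT_0e^{-c_1m}\le\tfrac12e^{-c_1m/2}. \tag{C.4}
$$
Fix $u$, and let $\Phi$ be the distribution function of $r^2\sim\sigma^{-2}\chi^2_{m-1}$. The ratio $\Phi(s)/s^{(m-1)/2}$ is nonincreasing. Thus $(\log\Phi)'\le1/(2-2\epsilon)$ for $s\ge(1-\epsilon)m$.

It follows that $a^p\,\mathbb P(K_t\ge a\mid u)$ is nondecreasing in $a$ up to $a_u$, the value of $K_t$ at $r^2=(1-\epsilon)m$. For $a_u\le a\le2$, the same quantity is at most $2\mathbb E[K_t\mathbf 1_{\rm deep}\mid u]$. Integrating in $u$ gives
$$
a^pN_t(a)\le a'^{\,p}N_t(a')+e^{-c_1m/2},\qquad0<a\le a'\le2. \tag{C.5}
$$
Taking $a'=2$ proves the first claim.

**No ties.** Let $J=\lceil\sqrt{\log m}\,\rceil$. Divide $[0,T]$ into $J$ intervals on which $N_t(1-\gamma)$ has equal increments. Each increment is at most $CA/J$.

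By (C.5), the expected number of centers with impulse in $[1-\gamma,1+\gamma)$ at some division time is $O(J\gamma A)=o(1)$. The probability that two centers cross $1-\gamma$ in the same interval is $O(A^2/J)=o(1)$. If $T<T_0$, some center has $K_T\ge2$ with probability at least $1-e^{-A}$.

If any center crosses $1-\gamma$, take $t_*$ to be the right endpoint of the first interval containing a crossing. This gives (R1). Otherwise (R0) holds. ∎

### C.3 The critical weight and the anchor

Define an interaction time, a weight, and the corresponding squared distance:
$$
\ell=\min\{T,1/b\},\qquad w=\frac{100}{m\ell},\qquad H_t=-2\log\big(w\,n(\bar x_t)\big).
$$
Put $\phi_t=\varphi(H_t)+e^{-c_1m}$. By (C.3), $w\ge e^{-c_1m/4}$.

**Lemma C.2 (Shell budget).** *For $t\le T$, we have $H_t\le m+4A\sqrt m$ and $\phi_t\le CAw$. Moreover $\int_0^T\phi_t\,dt\le CA/m$.*

*Proof.* For $m/2\le H\le\min\{H_t,2m\}$, consider
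$$
E_t=\{|\mu-\bar x_t|^2\le H,\ |u-X_t|\le1\}.
$$
A point of $E_t$ has $W\ge w/10$ on a subinterval of $[0,T]$ of length $\ell$. Hence $E_t\subset\{K_T\ge2\}$, a set of intensity at most $A$.

The slab contains a constant fraction of the ball. Also $\int_0^He^{s/2}\varphi(s)\,ds=(2H/m)e^{H/2}\varphi(H)$. So (B.4) yields
$$
\Lambda(E_t)\ge c\,n(\bar x_t)\,e^{H/2}\varphi(H).
$$
At $H=m+4A\sqrt m$, (C.2) makes the right side larger than $A$. This proves the bound on $H_t$.

If $H_t\ge m/2$, take $H=H_t$ to obtain $\varphi(H_t)\le Cw\Lambda(E_t)$. Each point belongs to $E_t$ for total time at most $4\ell$, so $\int\Lambda(E_t)\,dt\le4\ell A$. If $H_t<m/2$, then $\varphi(H_t)\le e^{-c_1m}$. Together with (C.3), these bounds give both remaining claims. ∎

Two consequences will be used. First, (B.6) with $H=H_t$ and the inequality $b\le1/\ell$ give
$$
\mathbb E\eta(x)\le\bar\eta:=m^{19}w\qquad\text{whenever }|x-\bar x_t|\le m\text{ for some }t\le T. \tag{C.6}
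$$
Second, a point is within distance $m$ of $\bar x_t$ for total time at most $4m\ell$. At other times its kernel is at most $e^{-m^2/2}$. Hence, for every $\mu$ and $w'>0$,
$$
\text{the part of }K_T(\mu)\text{ accumulated while }W\le w'\text{ is at most }Cm^2w'/w+e^{-m^2/3}. \tag{C.7}
$$

**The anchor either wins at once or is negligible.** By (B.4), $|Y-\mu_1|^2$ has density $O(m^{-1/2})$ on $[0,9m]$. So w.h.p. (C.1) holds, $|u_1-X_0|\le\log m$, and
$$
\big|\log\big(W(Y,\mu_1)/w\big)\big|\ge m^{1/4}.
$$
If $W(Y,\mu_1)\ge e^{m^{1/4}}w$, then $n(\mu_1)\le e^{-m/3}$. Lemma B.4, with $\Delta=[Y,\mu_1]$ and (C.6), then gives a copy. We may therefore assume
$$
r_1^2=m+o(m),\qquad e^{-r_1^2/2}\le e^{-m^{1/4}+\log^2m}\,w\,n(Y). \tag{C.8}
$$

### C.4 Strong centers

Call $\mu$ *strong* at time $t\le T$ if $W(\bar x_t,\mu)\ge m^{-D}w$. The strong points form the ball $B_t$ of squared radius $H_t+2D\log m$ about $\bar x_t$. Since $2\epsilon(D+1)=0.1$, Lemmas B.3 and C.2 give
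$$
\int_0^TP_{\bar x_t}(B_t)\,dt\le m^{-1/2+o(1)}. \tag{C.9}
$$
The same bound holds if the weight threshold is halved. Let $S$ index the background centers that are strong at some time.

**Lemma C.3 (Geometry of the strong centers).** *With high probability:*

1. *Every $j\in S$ has $(1-\epsilon)m\le r_j^2\le2m$, and $|u_j-X_t|\le\log m$ whenever it is strong.*
2. *$|\langle\theta_i,\theta_j\rangle|\le m^{-0.4}$ for distinct $i,j\in S\cup\{1\}$.*
3. *$\sum_{j\in S}\min\{K_T(\mu_j),1\}\le m^{0.11}$ and $\sum_{j\in S}\min\{K_T(\mu_j),1\}^2\le A^2$.*

*Proof.* A strong point keeps weight at least $m^{-D}w/2$ on a time interval of length $\ell/m$. Therefore $K_T(\mu_j)\ge a_0:=m^{-D-1}$ for $j\in S$. By (C.4), w.h.p. no such center is deep. The upper bound on $r_j$ follows from Lemma C.2.

For the second claim in (1), consider
$$
\sum_{j\ge2}\int_0^TW(\bar x_t,\mu_j)\,\mathbf 1\big\{W\ge m^{-D}w/2,\ |u_j-X_t|\ge\tfrac12\log m\big\}\,dt .
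$$
By (B.4), concentration on spheres of radius at most $\sqrt{2m}$, and (C.9), its mean is at most $e^{-c\log^2m}$. One violation of the claim would make it at least $m^{-D-2}$.

The set $S$ is independent of the directions, and $\mathbb E|S|\le N_T(a_0)$ is polynomial in $m$. Spherical concentration and a union bound give (2).

By Lemma C.1, the means of the two sums in (3) are at most
$$
a_0N_T(a_0)+\int_{a_0}^1N_T(a)\,da\le m^{0.1+o(1)}\qquad\text{and}\qquad\int_0^12aN_T(a)\,da\le CA .
$$
Markov's inequality completes the proof. ∎

### C.5 Averaging the remaining centers

Write the true path as $x_t=\bar x_t+\delta_t$, and put $\rho=40\rho_0$. Call $\mu$ *weak* at time $t$ if it is not strong and $|\mu-\bar x_t|\le3\sqrt m$. Let $\xi_t(\delta)$ be the sum of $f(\bar x_t+\delta,\mu_j)$ over the weak background centers, minus its mean. By (B.1),
$$
\dot\delta_t=-\kappa\delta_t+\sum_{j\ge2:\ \mu_j\in B_t}f(x_t,\mu_j)+\xi_t(\delta_t)+\mathrm{rem}_t. \tag{C.10}
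$$
While $|\delta_t|\le\rho$, the three parts of the remainder are bounded as follows.

- **Centered far contribution.** By (B.3) and (C.3), its norm has time integral at most $1/m$ w.h.p.
- **Anchor.** By (C.8), its force is at most $e^{-m^{1/4}/2}w$. It is within distance $m$ of $\bar x_t$ for time at most $4m\ell$, and its force is at most $e^{-m^2/3}$ otherwise. Its total contribution is at most $1/m$.
- **Mean of the strong contribution, which is subtracted.** For $v$ uniform on a sphere of radius at most $\sqrt{2m}$ and $|\delta|\le1$, we have $\mathbb Ee^{\langle v,\delta\rangle}\le C$ and $|\mathbb E\,ve^{\langle v,\delta\rangle}|\le C|\delta|$. By (B.2) and (B.4), this mean has norm at most $C\rho P_{\bar x_t}(B_t)$.

With (C.9), these give
$$
\int|\mathrm{rem}_t|\,dt\le m^{-0.9}. \tag{C.11}
$$

The weak field acts over a path that may be exponentially long, so we need cancellation in time. The next lemma is a finite-depth form of the sewing argument for nonlinear Young integrals (Catellier and Gubinelli, 2016). It is deterministic, so the path may depend on all centers.

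Let $\mathcal D_i$ be the partition of $[0,T]$ into $2^i$ equal intervals, and put $\Xi_I=\int_I\xi_s\,ds$.

**Lemma C.4 (Averaging along the path).** *Let $a\le1/m$. Suppose that*
$$
\sum_{I\in\mathcal D_i}\|\Xi_I\|_\rho^2\le a^2\quad(0\le i\le m),\qquad
\sum_{I\in\mathcal D_m}\Big(\int_I\|\xi_s\|_\rho\,ds\Big)^2\le a^2. \tag{C.12}
$$
*Suppose also that, on $[0,t_e]\subset[0,T]$, we have $|\delta_t|\le\rho$ and $\delta_t-\int_0^t\xi_s(\delta_s)\,ds$ has total variation at most one. Then $|\int_0^t\xi_s(\delta_s)\,ds|\le Cm^2a$ for $t\le t_e$.*

*Proof.* Consider only dyadic intervals inside $[0,t_e]$. For $I=[s,t]$, put $R_I=\int_I\xi_v(\delta_v)\,dv-\Xi_I(\delta_s)$, and let $\varrho_i=\sum_{I\in\mathcal D_i}|R_I|$. Bounding the oscillation of $\delta$ on each finest interval gives $\varrho_m\le a(a+1)\le2a$.

The increments of $\delta$ over $\mathcal D_i$ have $\ell^2$ norm at most $1+a+\varrho_i$. If $I$ has left half $I'$ and right half $I''$, then
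$$
|R_I|\le|R_{I'}|+|R_{I''}|+\|\Xi_{I''}\|_\rho\,|\delta(I')|,
$$
where $\delta(I')$ is the increment over $I'$. Cauchy–Schwarz gives $\varrho_{i-1}+2\le(1+a)(\varrho_i+2)$. Thus $\varrho_i\le Cma$ for every $i$.

Finally, $[0,t]$ is a union of at most $m+1$ dyadic intervals and part of one finest interval. Summing their contributions proves the claim. ∎

We now check (C.12) with $a=m^{-4}$. Let $\omega_\mu(I)$ be the integral of $W(\bar x_t,\mu)$ over the weak times in $I$. A point is weak for total time at most $12\sqrt m\,\ell$. For any partition, Cauchy–Schwarz, (B.5) and Lemma C.2 give
$$
\sum_I\int\omega_\mu(I)^2\,d\Lambda\le C\sqrt m\,\ell\,w\,m^{-D/2}\int_0^T\phi_t\,dt\le m^{-D/2}.
$$
By Lemma B.1, each of the first $m+1$ sums in (C.12) has mean at most $Cm^{402-D/2}\le m^{-10}$.

The last sum is at most $2^{-m}T\int_0^T\|\xi_s\|_\rho^2\,ds$. By the same estimates, its mean is at most $2^{-m}(T/\ell)m^{-10}$. By (C.3), $T/\ell\le2^m$. Hence (C.12) holds w.h.p.

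### C.6 The race

*Proof of Theorem 3.1.* Work on the intersection of the preceding high-probability events. For $j\in S$, define
$$
z_j(t)=r_j^2\int_0^t\mathbf 1\{\mu_j\in B_s\}\,W(x_s,\mu_j)\,ds .
$$
Let $t_e\le t_*$ be the first time at which
$$
|\delta_t|=\rho,\qquad\text{or}\qquad\sum_{j\ne*}z_j(t)=m^{0.15},\qquad\text{or}\qquad z_*(t)=30\log m .
$$
Put $t_e=t_*$ if there is no such time. Under (R0), omit all references to $\mu_*$. Under (R1), (C.7) shows that $\mu_*$ is strong at some time.

**The equations decouple.** By Lemma C.3(1), the strong term in (C.10) is $\sum_j\dot z_j\big(\theta_j/r_j+O(m^{-1}\log m)\big)$. On $[0,t_e]$, all terms other than $\xi$ have total variation $o(1)$, so Lemma C.4 applies. Variation of constants and (C.11) give
$$
\delta_t=\sum_{j\in S}\tilde z_j(t)\frac{\theta_j}{r_j}+O(m^{-0.8}),\qquad
\tilde z_j(t)=\int_0^te^{-\kappa(t-s)}\,dz_j(s). \tag{C.13}
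$$

Suppose $j$ is strong at time $t$. All its strong times lie within $4b^{-1}\log m$ of $t$, and $\kappa/b=1/|Y|=O(m^{-5/2})$. Hence $\tilde z_j(t)=z_j(t)+O(m^{-2})$. Substituting (C.13) into (B.2) and using Lemma C.3(2),
$$
W(x_t,\mu_j)=W(\bar x_t,\mu_j)\exp\big(z_j(t)+O(m^{-1/4})\big). \tag{C.14}
$$
Let $K'_t$ be the part of $K_t$ accumulated at strong times. By (C.7), $0\le K_t-K'_t\le1/m$. Integrating $e^{-z_j}\dot z_j$ now gives
$$
1-e^{-z_j(t)}=\big(1+O(m^{-1/4})\big)K'_t(\mu_j),\qquad t\le t_e. \tag{C.15}
$$

**The other centers stay small.** For $j\ne*$, the right side of (C.15) is at most $\min\{2K_T(\mu_j),1-\gamma/2\}$. Convexity of $-\log(1-s)$ gives $z_j\le CA\min\{K_T(\mu_j),1\}$. By Lemma C.3,
$$
\sum_{j\ne*}z_j\le m^{0.12},\qquad
\Big|\sum_{j\ne*}\tilde z_j\frac{\theta_j}{r_j}\Big|^2\le\frac Cm\big(A^4+m^{0.24-0.4}\big)=o(\rho_0^2). \tag{C.16}
$$
The winner contributes at most $31\rho_0$ to (C.13). So neither of the first two stopping conditions can occur.

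**Without a winner, the path collapses.** Under (R0), the path is within $\rho_0$ of $Y/2$ at time $T_0$. On $[0,Y/2]$, (C.2) gives
$$
n\ge n(Y)\,e^{3\kappa|Y|^2/8}\ge e^{-m/7}.
$$
By (B.1), $\int W^2d\Lambda\le e^{-m/17}$ there. The anchor is at distance at least $m^2$ from this segment, so its force is below $e^{-m}$. Lemma B.2 with $y=Y/2$ gives collapse.

**A winner captures the path.** Under (R1), equation (C.15) cannot hold for $\mu_*$ at time $t_*$, since its left side is below one. Therefore $t_e<t_*$ and $z_*(t_e)=30\log m$. It follows that $K_{t_e}(\mu_*)=1+O(m^{-1/4})$. Thus $\mu_*$ accumulates impulse at least $\gamma/2$ both before and after $t_e$.

The weight $W(\bar x_t,\mu_*)$ is log-concave in $X_t$, hence unimodal in $t$. If it were below $m^{-3}w$ at $t_e$, it would stay below that level on one whole side of $t_e$. This contradicts (C.7). So $\mu_*$ is strong at $t_e$, and (C.14) gives
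$$
W(x_{t_e},\mu_*)\ge\tfrac12m^{27}w\ge4m^7\bar\eta .
$$
The same weight bound gives $n(\mu_*)\le2m^3e^{-(1-\epsilon)m/2}/w\le e^{-m/3}$.

For a point $\mu$, let $\Delta(\mu)$ be the triangle with vertex $\mu$ and base $\{X\mathbf e:|X-u|\le\log m\}$. By (C.13) and (C.16), $x_{t_e}$ is within $\rho_0$ of $\Delta(\mu_*)$. Also $|x_{t_e}-\mu_*|^2\ge m/2$.

By Lemma C.3(2), the squared distance from the anchor to the plane of this triangle is at least $r_1^2-2m^{0.2}$. So (C.8) supplies the anchor hypotheses of Lemma B.4.

It remains to account for the random choice of $\mu_*$. It lies in the deterministic set of points that have $K_T\ge1$, satisfy $n(\mu)\le e^{-m/3}$, and are within $\sqrt{2m}$ of $\{\bar x_t:t\le T\}$. This set has intensity at most $CA$, and (C.6) holds on the triangle of each of its points. Condition on each background center in turn. The probability that some center in this set has the exceptional event of Lemma B.4 is $O(Am^{-2})$. Outside that event, the endpoint is a copy. ∎

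## D Proof of the Upper Bound

**Lemma D.1 (A fresh starting point).** *If $\sigma\le m^{-2}$ and $M\sigma^m\ge m^m$, then $\mathbb E\,\mathrm{TV}(\widehat p_\sigma,Q)=o(1)$.*

*Proof.* The region $\kappa|x|^2\le1.1m$ carries mass $1-o(1)$ under $\mathbb E\widehat p_\sigma$. By (B.1), the relative variance of $\widehat p_\sigma(x)$ there is at most $1/n(x)=o(1)$. In the original units, $\mathbb E\widehat p_\sigma=\mathcal N(0,(1+\sigma^2)I)$, which is within total variation $O(\sigma^2\sqrt m)$ of $Q$. ∎

*Proof of Theorem 3.2.* Given the training set, couple $Y$ maximally with $Z\sim Q$. Then $Z$ is independent of the training set, and $Y=Z$ w.h.p. by Lemma D.1.

Return to units of $\sigma$, and condition on $Y$ and $\mu_1$. Put
$$
R=m^{21m},\qquad\varepsilon=m^{-20m},\qquad U=B(Y,R+1),
$$
$$
V^2=2^{-m/2}n(Y),\qquad\psi=\frac{F-n(Y)}V .
$$
We have $\sigma\le m^{-99m}$, $m^{49m}\le n(Y)\le m^{50m}$ and $V\ge m^{24m}$. On $U$, $|n-n(Y)|\le1$.

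For $x\in U$, the measure $k(x-\mu)^2\,d\Lambda$ has mass $(1+o(1))V^2$. Once normalized, it is Gaussian with mean $x+o(1)$ and covariance $(\frac12+o(1))I$.

**Uniform bounds.** At a fixed point of $U$, $\psi$ and each of its second derivatives have mean $o(1)$, variance $O(1)$, and independent summands of size $O(1/V)$. By Bernstein's inequality, each exceeds $m^2/2$ in absolute value with probability at most $e^{-cm^4}$.

The density of $\Lambda$ is at most $m^{50m}$. Bounding term by term, the expected suprema on $U$ of the first and third derivatives of $\psi$ are at most $e^{Cm^2\log m}$. A net with $e^{O(m^3\log m)}$ points therefore shows that w.h.p.
$$
|\psi|\le m^2,\qquad\|\nabla^2\psi\|\le m^3\qquad\text{on }U. \tag{D.1}
$$
In particular $F\ge m^{48m}$ on $U$, so all responsibilities there are at most $m^{-48m}$. Since $\sigma R<m^{-m}$, it remains to show that w.h.p. the path stays in $B(Y,R)$.

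**Small gradients at separated points are unlikely.** Let $q=2m$, and fix $x_1,\dots,x_q\in U$ at mutual distances at least $m$. The vector $(\nabla\psi(x_i))_{i\le q}$ is a constant plus a sum of i.i.d. vectors of norm at most $\sqrt q/V$.

The diagonal blocks of its covariance are $(\frac12+o(1))I$. The off-diagonal blocks have norm at most $e^{-m^2/5}$, because
$$
k(x_i-\mu)\,k(x_l-\mu)=e^{-|x_i-x_l|^2/4}\,k\big(\tfrac{x_i+x_l}2-\mu\big)^2
$$
and the products of means are $O(1/M)$. The covariance is thus at least $I/3$.

Let $\|s\|_\infty\le1/\varepsilon$. The inner product of $s$ with the difference of two summands is at most one in absolute value. Symmetrization and the inequality $\cos y\le1-y^2/4$ on $[-1,1]$ bound the characteristic function at $s$ by $e^{-|s|^2/12}$.

Following Esseen (1966), dominate the indicator of a cube of side $6\varepsilon$ by a multiple of a product of Fejér kernels whose Fourier transforms are supported in $[-1/\varepsilon,1/\varepsilon]$. Fourier inversion gives
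$$
\mathbb P\big[\,|\nabla\psi(x_i)|\le3\varepsilon\text{ for all }i\,\big]\le(C\varepsilon)^{qm}. \tag{D.2}
$$
Let $\Gamma\subset U^q$ be the set of tuples with mutual distances in $[m,3m^3]$ and all gradients at most $3\varepsilon$. By (D.2), its volume satisfies
$$
\mathbb E|\Gamma|\le(3R)^m(m^4\varepsilon)^{qm}. \tag{D.3}
$$

**A long path creates many such tuples.** Suppose that (D.1) holds and the path leaves $B(Y,R)$. Up to its exit, the arc-length integral of $|\nabla\psi|$ equals the gain in $\psi$, which is at most $2m^2$.

Cut the path into successive pieces, each ending when it first reaches distance $m^3$ from its start. There are at least $R/m^3-1$ complete pieces. On one of them, the integral of $|\nabla\psi|$ is at most $\varepsilon$.

Let $y\in[0,m^3]$ be the coordinate along the chord of this piece. The part of the piece where $|\nabla\psi|\ge2\varepsilon$ has length at most $1/2$. Consider an interval $[2mi,2mi+1]$, $1\le i\le q$. For at least half of its values of $y$, the orthogonal hyperplane contains a point of the piece with $|\nabla\psi|\le2\varepsilon$. By (D.1), that hyperplane contains an $(m-1)$-dimensional disc of radius $\varepsilon/m^3$ on which $|\nabla\psi|\le3\varepsilon$.

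Each of the $q$ slabs therefore contains volume at least $\varepsilon^{m-1}m^{-4m}$ of such points near the piece. Hence $|\Gamma|\ge(\varepsilon^{m-1}m^{-4m})^q$. By (D.3) and Markov's inequality, this has probability at most
$$
(3R)^m(\varepsilon m^{8m})^q=3^mm^{-3m^2}=o(1).
$$
The path thus stays in $B(Y,R)$ with high probability, which proves the theorem. ∎
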